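# CAKE with Nonnegative Kernels: Minimax at Every Smoothness up to Dimension Four, and a Sharp Threshold Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex Adaptive Kernel Density Estimation (CAKE) places a convex combination of base kernels at each observation. Ganti and Gray proved that it attains the minimax mean squared error over Hölder classes of order $\beta$, but for $\beta>2$ their theorem needs kernels that take negative values. We determine how far this requirement can be removed. With symmetric probability densities as base kernels and weights learned by one convex program, CAKE attains the minimax rate, uniformly on $\mathbb R^d$, for every $\beta$ when $d\le4$ and for $\beta<2d/(d-4)$ when $d\ge5$. The density may have arbitrary zeros and tails. Above this threshold no choice of symmetric nonnegative kernels is minimax, even one made with knowledge of the density. In the supremum norm the method also adapts to unknown smoothness, and it remains minimax at the threshold itself.

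## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown density $f$ on $\mathbb R^d$, which we wish to estimate. Call an even probability density a *smoothing kernel*. Given base kernels $k^{(1)},\dots,k^{(m)}$, the CAKE estimator of Ganti and Gray (2011) is

$$\hat f_\alpha(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\alpha_{ij}k^{(j)}(x-X_i),\qquad \alpha_{ij}\ge0,\quad\sum_j\alpha_{ij}=1.\tag{1}$$

If the base kernels are smoothing kernels, then $\hat f_\alpha$ is a density, and each observation spreads mass exactly $1/n$ symmetrically around itself.

The main result of Ganti and Gray, their Theorem 3, bounds the pointwise mean squared error (MSE) over a Hölder class by $O(n^{-2\beta/(2\beta+d)})$. Its proof treats the weights as fixed constants and requires the kernel moments of all positive orders below $\beta$ to vanish. A smoothing kernel has a positive second moment, so for smoothing kernels the theorem stops at $\beta=2$. We ask how much further learned weights can go.

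**Previous Work.** The closest results concern bandwidths that vary with the observation. The square root law of Abramson (1982) cancels the second order bias, and Jones et al. (1994) also cancel the fourth order term. Building on McKay (1993), Giné and Sang (2010) proved minimax supremum norm rates for data-driven versions with $\beta=4$, and with $\beta=6$ when $d=1$. Their bounds hold on bounded sets where $f$ stays away from zero. Regions of low density are a known obstacle for these methods (Terrell & Scott, 1992; Hall, 1992).

Other approaches give up the form (1) with smoothing kernels. One can truncate a higher order kernel estimator, move the observations (Hall & Minnotte, 2002), or change their masses (Cruz Cortés & Scott, 2017; Turner et al., 2021). Rigollet and Tsybakov (2007) aggregate with weights common to all observations, which does not remove the second order bias of nonnegative kernels.

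**Our Contributions.** Put $\beta_d=\infty$ for $d\le4$ and $\beta_d=2d/(d-4)$ for $d\ge5$. All base kernels below are smoothing kernels.

1. A learned CAKE estimator has MSE $O\big(n^{-2\beta/(2\beta+d)}+(\log n/n)^{4/d}\big)$, uniformly over the Hölder class and over $\mathbb R^d$ (Theorem 7). For every $\beta<\beta_d$ this is the minimax rate, with no logarithmic loss.
2. In the supremum norm it attains the minimax rate for $\beta\le\beta_d$ without knowing the smoothness (Theorem 8).
3. For $d\ge5$, no choice of smoothing kernels has worst case MSE of smaller order than $n^{-4/d}$ (Theorem 9). Hence $\beta_d$ cannot be increased.
4. Where $f$ is bounded below there is no threshold, and $\lceil\beta/2\rceil$ Gaussian kernels suffice (Theorem 10).

The first two results use a larger set of base kernels than the original method. For $\beta\ge\beta_d$ our upper and lower MSE bounds differ by a factor $(\log n)^{4/d}$.

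**Notation.** We write $w_r=r^{-d}w(\cdot/r)$ and $N=n/\log n$. The law of $X_1$ is $P$ and the empirical measure is $\mu$. A box is a product of intervals, and $|A|$ is the volume of $A$. We identify a function with the measure that has it as density. Unless stated otherwise, constants $c,C$ depend only on $\beta,L,d$ and the fixed kernels, and $n$ is large in terms of these.

## 2 $L_1$ Error of a Kernel Fit and its Dual

Let $t\ge0$ be integrable and let $\nu=\sum_i\nu_i\delta_{X_i}$ with $\nu_i\ge0$. Define

$$\mathcal D(t,\nu)=\inf_{\kappa_1,\dots,\kappa_n}\Big\|t-\sum_i\nu_i\kappa_i(\cdot-X_i)\Big\|_1,\qquad \mathcal M\phi(x)=\sup_\kappa\,(\kappa*\phi)(x),$$

where $\kappa_i$ and $\kappa$ range over all smoothing kernels. Part (a) of the next lemma is a duality in the style of Strassen (1965).

**Lemma 1.** *(a) We have $\mathcal D(t,\nu)=\sup_{|\phi|\le1}\big[\int\phi t-\int\mathcal M\phi\,d\nu\big]$.*

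*(b) Let $g=\sum_i\nu_i\kappa_i(\cdot-X_i)$ with smoothing kernels $\kappa_i$. There are even functions $0\le\kappa_i'\le\kappa_i$, with $\kappa_i'(\cdot-X_i)$ vanishing wherever $t$ does, such that $R=t-\sum_i\nu_i\kappa_i'(\cdot-X_i)$ satisfies $0\le R\le t$ and $\int R\le\|t-g\|_1$.*

*Proof.* (a) Write $\|t-g\|_1=\sup_{|\phi|\le1}\int\phi(t-g)$. The admissible $g$ form a convex set and the unit ball of $L_\infty$ is weak-star compact. The minimax theorem (Sion, 1958) therefore lets us exchange the infimum and the supremum.

(b) Let $\theta=\min(1,t/g)$, with $\theta=0$ where $t=0$, and set

$$\kappa_i'(u)=\kappa_i(u)\min\{\theta(X_i+u),\theta(X_i-u)\}.$$

The new sum is at most $\theta g\le t$. Since $\kappa_i$ is even, the total mass removed is at most $2\int(1-\theta)g=2\int(g-t)_+$. Thus $\int R\le\int(t-g)+2\int(g-t)_+=\|t-g\|_1$. □

By (a), $\mathcal D$ is subadditive and positively homogeneous in the pair $(t,\nu)$. It is at most the sum of the two total masses, and it is 1-Lipschitz in $t$ for the $L_1$ norm. It is unchanged when both measures are pushed forward by the same translation or dilation.

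## 3 CAKE with Symmetric Pairs of Kernels

Let $k$ be the Gaussian or the Epanechnikov kernel and let $h=n^{-3}$. Our base kernels are the smoothing kernels

$$\tfrac12k_h(\cdot-v)+\tfrac12k_h(\cdot+v),\qquad v\in h^{d+2}\mathbb Z^d,\quad|v|\le2n.\tag{2}$$

They depend on neither the data nor the smoothness. For a bounded function $t$ let

$$\Delta(t)=\min_\alpha\|\hat f_\alpha-t\|_\infty,\tag{3}$$

with $\alpha$ constrained as in (1). Given a pilot estimator $\tilde f$, our estimator $\hat f$ is the solution of this convex program with $t=\tilde f$. Ties are broken by taking the $\alpha$ of least Euclidean norm.

The set (2) can imitate arbitrary smoothing kernels.

**Lemma 2.** *Let $g=n^{-1}\sum_i\kappa_i(\cdot-X_i)$, with smoothing kernels supported in $\{|u|\le n\}$, and let $t$ be $Cn^2$-Lipschitz. Suppose that $|g-t|\le\epsilon$ outside a set of volume at most $n^{-3d-1}$, on which $|g-t|\le C$. Then $\Delta(t)\le\epsilon+C/n$.*

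*Proof.* Since $\kappa_i$ is even,

$$k_h*\kappa_i=\int\tfrac12\big[k_h(\cdot-v)+k_h(\cdot+v)\big]\kappa_i(v)\,dv.$$

Rounding $v$ to the grid gives a convex combination of the kernels (2). It changes the function by at most $Ch^{-d-1}h^{d+2}=Ch$. Finally,

$$\|k_h*g-t\|_\infty\le\epsilon+Ch^{-d}n^{-3d-1}+Cn^2h\le\epsilon+C/n.\qquad\square$$

Taking every $\kappa_i$ uniform on $\{|u|\le n\}$ shows that $\Delta(0)\le C$. Hence $\Delta(t)\le\|t\|_\infty+C$ for all $t$.

**Relation to the original method.** Ganti and Gray use a bounded number of dilates of one kernel and a cross-validation objective. We keep the form (1) and its constraints, but use polynomially many base kernels and the objective (3). The pairs in (2) let an observation send mass across a zero of $f$ without leaving mass on it.

## 4 MSE and Uniform Risk of CAKE

**Definition 1.** *Let $l$ be the largest integer strictly below $\beta$. The class $\Sigma(\beta,L)$ consists of the densities on $\mathbb R^d$ whose partial derivatives of order $l$ exist and are $(\beta-l)$-Hölder with constant $L$.*

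These densities are uniformly bounded (Tsybakov, 2009). By interpolation so are their derivatives up to order $l$, and $\Sigma(\beta,L)\subset\Sigma(b,C)$ for $b\le\beta$.

Split the indices into halves $I_1,I_2$ whose sizes differ by at most one. Put $\mu_a=\frac2n\sum_{i\in I_a}\delta_{X_i}$, so that $\mu=(\mu_1+\mu_2)/2$.

**Assumption 1 (A1).** *The pilot is $\tilde f=\frac12\sum_{a}(K_H*\mu_a)_+$ with $H=n^{-1/(2\beta+d)}$. Here $K\in C_c^\infty((-1,1)^d)$ has integral one and vanishing moments of orders $1,\dots,l$. If $\beta\le2$, $K$ is a smoothing kernel.*

We will show that $\Delta(\tilde f)$ is of order at most

$$\epsilon=n^{-\beta/(2\beta+d)}+N^{-2/d}.$$

We first fit $f$ in $L_1$ where it is bounded below (Lemma 3), and then near its zeros (Lemmas 4 and 5). Lemma 6 turns these local $L_1$ fits into a uniform fit.

Until the end of Lemma 6 assume $\beta>2$, and put $b=\min(\beta,4)$. Choose $\gamma'$ strictly between $\beta/(2\beta+d)$ and $\min\{1/2,\beta/(\beta+d)\}$, and let $\gamma=\min(\gamma',2/d)$. Since $\gamma<1/2$ and $\gamma d\le2$,

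$$N^{-\gamma}\le C\epsilon,\qquad\gamma(d+2)<3,\qquad\gamma(b+d)<b.\tag{4}$$

We use three standard tools.

*Deviations.* Boxes have VC dimension $2d$. By the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-n^{-4}$,

$$|\mu_a(A)-P(A)|\le C\big(\sqrt{P(A)/N}+1/N\big)\quad\text{for all boxes }A,\tag{5}$$

where $C$ depends only on $d$. For a cube $A$ of side $r$ and a signed measure $\tau$, the fundamental theorem of calculus in each coordinate gives the Koksma–Hlawka bound

$$\Big|\int_Aw\,d\tau\Big|\le C\max_{0\le q\le d}r^q\sup_A|\nabla^qw|\cdot\sup_{\text{boxes }A'\subset A}|\tau(A')|.\tag{6}$$

In particular, (5) implies for all $x$ and $r$ that

$$|K_r*(\mu_a-P)(x)|\le Cr^{-d}\Big(\sqrt{P(x+[-r,r]^d)/N}+1/N\Big).\tag{7}$$

*Square roots.* Let $g\ge0$ have bounded $C^2$ norm on the unit ball. Then $|\nabla g|\le C\sqrt g$ on the ball of radius $1/2$, so $\sqrt g$ is Lipschitz there (Glaeser, 1963). To see this, take $s=c\sqrt g$ in $0\le g-s|\nabla g|+Cs^2$.

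*Partitions of unity* (Hörmander, 1983, Section 1.4). Call $\varrho>0$ slowly varying on an open set $\Omega$ if $x\in\Omega$ and $|y-x|\le\eta_0\varrho(x)$ imply $y\in\Omega$ and $c\le\varrho(y)/\varrho(x)\le C$. For any fixed $\eta\le\eta_0/3$ there are then balls $Q=B(z,\eta\varrho(z))$ and nonnegative $\chi_Q\in C_c^\infty(Q)$ such that:

- the concentric triples $3Q$ have bounded overlap;
- $\sum_Q\chi_Q=1$ on $\Omega$, and $\chi_Q\ge c$ on $\frac12Q$;
- $|\nabla^q\chi_Q|\le C_q\varrho(z)^{-q}$ for every $q$.

One takes a maximal disjoint family of balls $B(z,c\eta\varrho(z))$, so that the balls $\frac12Q$ cover $\Omega$, and normalizes bump functions.

**Lemma 3.** *Let $U=[-1,1)^d$. Let $\chi\ge0$ be smooth and supported in the interior of $U$, with derivatives up to order $d+2$ bounded by $C$. Let $p\ge c$ have $C^2$ norm at most $C$ on $U$. Suppose that $T\ge1$ and that a finitely supported measure $\sigma$ satisfies*

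$$\Big|\sigma(A)-\int_Ap\Big|\le C\big(\sqrt{|A|/T}+1/T\big)\quad\text{for all boxes }A\subset U.$$

*Then $\mathcal D(\chi p,\chi\sigma)\le CT^{-\gamma}$.*

*Proof.* Write $t=\chi p$ and $\nu=\chi\sigma$. Let $\Gamma$ be a large power of 4, fixed below, and let $r_0$ be the power of 2 in $[\Gamma T^{-1/d},2\Gamma T^{-1/d})$. If $r_0\ge1$, then $T$ is bounded and the claim follows from the bound by total masses. Otherwise put $r_j=2^jr_0$ for $0\le j\le J$, where $r_J=1$.

Fix a Schwartz smoothing kernel $\zeta$ whose Fourier transform is supported in a centered ball. The normalized square of a real, even, band-limited Schwartz function will do. Let $\Lambda$ be a real even Schwartz function whose Fourier transform equals one on that ball. Given $|\phi|\le1$, set

$$\phi_j=\zeta_{r_j}*\phi,\qquad\psi_j=\phi_j-\phi_{j+1},\qquad V_j=\int|\psi_j|\,t+r_j^2.$$

Then $\Lambda_{r_j}*\psi_j=\psi_j$ and $\Lambda*\phi_J=\phi_J$. Sums over $j$ run over $0\le j<J$.

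*Step 1: a kernel bound.* For $r\le1$ put

$$w_x(y)=\Lambda_r(x-y)\chi(y),\qquad W^{(r)}(x)=(\chi(x)+r^2)(1+|x|)^{-d-1}.$$

Since $\sqrt\chi$ is Lipschitz, for $q\le d$ we have

$$r^q|\nabla^q\chi(y)|\le C(\chi(y)+r^2)\le C(\chi(x)+r^2)(1+|x-y|/r)^2.$$

The rapid decay of $\Lambda$ and its derivatives then gives, for $y\in U$ and $q\le d$,

$$r^q|\nabla^qw_x(y)|\le Cr^{-d}(1+|x-y|/r)^{-d-1}W^{(r)}(x).\tag{8}$$

Note also that $\int|\psi_j|W^{(r_j)}\le CV_j$.

*Step 2: the noise at each scale.* Apply (6) and (8) on the dyadic cubes of side $r_j$ in $U$, and sum. This gives $|\Lambda_{r_j}*(\nu-t)|\le C(Tr_j^d)^{-1/2}W^{(r_j)}$. By the reproducing identities,

$$\Big|\int\psi_j\,d(\nu-t)\Big|\le\tfrac12c_jV_j,\qquad\Big|\int\phi_J\,d(\nu-t)\Big|\le CT^{-1/2},\tag{9}$$

where $c_j=C_1(Tr_j^d)^{-1/2}$ and $C_1$ does not depend on $\Gamma$.

*Step 3: a sampling inequality of Plancherel–Pólya type.* Partition $U$ into dyadic cubes $A$ of side $s=r_j/\sqrt\Gamma$. Since $Ts^d\ge\Gamma^{d/2}$, we have $|\sigma(A)-\int_Ap|\le C\Gamma^{-d/4}|A|$. Comparing $|\psi_j\chi|$ with a constant on each cube yields

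$$\Big|\int|\psi_j|\,d(\nu-t)\Big|\le C\sum_A|A|\Big(s\sup_A|\nabla(\psi_j\chi)|+\Gamma^{-d/4}\sup_A|\psi_j\chi|\Big)\le C\Gamma^{-1/4}V_j.$$

The last inequality uses (8) and the identity $(\psi_j\chi)(y)=\int\psi_j(x)w_x(y)\,dx$ with $r=r_j$. Fix $\Gamma$ so large that the bound is at most $V_j/2$ and that $2\sum_jc_j\le1$. Then

$$\int|\psi_j|\,d\nu\ge\tfrac12V_j-r_j^2.\tag{10}$$

*Step 4: the choice of kernel absorbs the noise.* Consider the smoothing kernel

$$B=\Big(1-2\sum_jc_j\Big)\zeta_{r_0}+\sum_jc_j(\zeta_{r_j}+\zeta_{r_{j+1}}).$$

Since $\mathcal M\phi$ dominates every $\phi_j$,

$$\mathcal M\phi\ge\Big(1-2\sum_jc_j\Big)\phi_0+\sum_j2c_j\max(\phi_j,\phi_{j+1})=B*\phi+\sum_jc_j|\psi_j|.$$

By telescoping, $B*\phi$ equals $\phi_J$ plus a combination of the $\psi_j$ with coefficients in $[0,1]$. Hence (9) and (10) give

$$\begin{aligned}\int\phi t-\int\mathcal M\phi\,d\nu&\le\|t-B*t\|_1+\int B*\phi\,d(t-\nu)-\sum_jc_j\int|\psi_j|\,d\nu\\&\le\|t-B*t\|_1+CT^{-1/2}+\sum_jc_jr_j^2.\end{aligned}$$

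As $\zeta$ is even and $\|\nabla^2t\|_1\le C$, we have $\|t-\zeta_r*t\|_1\le Cr^2$. The right side is therefore at most

$$C\Big(T^{-2/d}+T^{-1/2}+T^{-1/2}\sum_jr_j^{2-d/2}\Big).$$

This is $O(T^{-2/d})$ for $d\ge5$ and $O(T^{-1/2}\log T)$ for $d\le4$. Lemma 1(a) completes the proof. □

To treat the zeros of $f$ we use the local scale of Fefferman and Phong (1978),

$$\rho(x)=\max\big\{f(x)^{1/b},\ \|\nabla^2f(x)\|_{\rm op}^{1/(b-2)}\big\}\le C.$$

**Lemma 4.** *There is a constant $\eta_0\in(0,1/2]$ for which $\rho$ is slowly varying on $\{\rho>0\}$. For $z$ in this set, the function $g(u)=\rho(z)^{-b}f(z+\rho(z)u)$ has $C^2$ norm at most $C$ on the unit ball, and*

$$\big|\{u:|u|\le\eta_0,\ g(u)\le s^2\}\big|\le Cs\quad\text{for all }s>0.\tag{11}$$

*Proof.* The function $g$ has bounded Hölder seminorm of order $b$, and $\max\{g(0),\|\nabla^2g(0)\|_{\rm op}\}=1$. Its Taylor polynomial at 0 of degree less than $b$ has degree at most 3, and is within $C$ of $g$ on the unit ball. The even part of this polynomial is bounded there. Since $g(u)\ge0$ and $g(-u)\ge0$, the odd part is bounded as well. So all coefficients are bounded, which gives the $C^2$ bound and a uniform modulus of continuity for $\nabla^2g$.

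For small $\eta_0$ it follows that, throughout $\{|u|\le\eta_0\}$, either $g\ge1/2$, or $|\partial_e^2g|\ge1/2$ for one fixed unit vector $e$. This proves slow variation.

In the first case (11) is immediate. In the second, suppose the set in (11) meets a line parallel to $e$ in length $\lambda>0$. It then contains three points of that line at mutual distances at least $\lambda/3$. The second divided difference of $g$ at these points is at least $1/4$ and at most $Cs^2/\lambda^2$ in absolute value. Hence $\lambda\le Cs$, and Fubini's theorem gives (11). □

Fix a partition of unity $\{\chi_Q\}$ for $\rho$ with $\eta=\eta_0/3$, and write $\rho_Q$ for the value of $\rho$ at the center of $Q$. Then $f\le C\rho_Q^b$ on $Q$. Call $Q$ *retained* if $\rho_Q^b\ge\epsilon$. By (4), retained balls satisfy

$$N\rho_Q^{b+d}\ge N\epsilon\rho_Q^d\ge N\epsilon^{(b+d)/b}\to\infty.\tag{12}$$

By (11), a cube inscribed in $\frac12Q$ has probability at least $c\rho_Q^{b+d}$. Consequently there are at most $Cn$ retained balls. Under (5) each of them satisfies

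$$p_{Q,a}:=\int\chi_Q\,d\mu_a\ge c\rho_Q^{b+d}.\tag{13}$$

**Lemma 5.** *Under (5), every retained ball satisfies $\mathcal D(\chi_Qf,\chi_Q\mu_a)\le C\epsilon\rho_Q^d$.*

*Proof.* Rescale around the center of $Q$ as in Lemma 4, and divide masses by $\rho_Q^{b+d}$. Then $f$ becomes $g$, and $\chi_Q$ becomes a cutoff $\chi$ supported in $B(0,\eta_0/3)$. The measure $\mu_a$ becomes a measure $\sigma$ that satisfies (5) with $g$ in place of $P$ and $T=N\rho_Q^{b+d}$ in place of $N$.

Extend $\sqrt g$ from $B(0,\eta_0)$ to a bounded nonnegative Lipschitz function on $\mathbb R^d$, and add $s_0=T^{-1/(d+2)}$. The result $\varrho$ is slowly varying. Take a partition of unity $\{\chi'_A\}$ for $\varrho$, with a small constant $\eta'$ in place of $\eta$.

Consider a ball $A$ of this partition that meets the support of $\chi$, and let $s$ be the value of $\varrho$ at its center. For small $\eta'$, the cube circumscribed about $A$ lies in $B(0,\eta_0)$, and on this cube $\sqrt g$ is within $s/4$ of $s-s_0$.

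If $s\ge2s_0$, then on the cube $g\asymp s^2$, $|\nabla g|\le Cs$ and $|\nabla^2g|\le C$. Rescale the cube to $U$ and apply Lemma 3 with parameter $Ts^{d+2}\ge1$. This gives

$$\mathcal D(\chi'_A\chi g,\chi'_A\chi\sigma)\le Cs^{d+2}(Ts^{d+2})^{-\gamma}.$$

If $s<2s_0$, both total masses are at most $C/T$, so the same bound holds.

By (11) and bounded overlap, at most $Cs^{1-d}$ of these balls have their value of $\varrho$ in $(s/2,s]$. Subadditivity and (4) now give

$$\mathcal D(\chi g,\chi\sigma)\le CT^{-\gamma}\sum_{\text{dyadic }s\le C}s^{3-\gamma(d+2)}\le CT^{-\gamma}.$$

Undoing the scaling gives the bound $C\rho_Q^dN^{-\gamma}\rho_Q^{b-\gamma(b+d)}$, which is at most $C\epsilon\rho_Q^d$ by (4). □

**Lemma 6.** *We have $\mathbb E\Delta(f)^2\le C\epsilon^2$. Under A1, also $\mathbb E\Delta(\tilde f)^2\le C\epsilon^2$.*

*Proof.* Take $t_a=f$ for the first claim and $t_a=(K_H*\mu_a)_+$ for the second. In both cases $t=(t_1+t_2)/2$ is $Cn^2$-Lipschitz and bounded by $Cn$.

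*Step 1: the targets.* There is an event $\mathcal E_a$, determined by half $a$ and of probability at least $1-Cn^{-4}$, on which (5) holds and

$$t_a\le C(f+\epsilon),\qquad\int_Q|t_a-f|\le C\epsilon\rho_Q^d\quad\text{for all retained }Q.\tag{14}$$

Only the second choice of $t_a$ needs an argument. The bias of $K_H*\mu_a$ is $O(H^\beta)$, and $P(x+[-H,H]^d)\le CH^d(f(x)+H)$. So (7) gives

$$|t_a-f|\le CH^\beta\big(1+\sqrt{f\log n}\big).$$

This proves the first part of (14), and the second part when $\rho_Q^b\le1/\log n$.

For the other balls, the usual bias and variance bounds give $\mathbb E\int_Q|t_a-f|\le CH^\beta\rho_Q^d$. Changing one observation changes this integral by at most $C/n$. By McDiarmid's inequality, with probability at least $1-n^{-5}$ the integral exceeds its mean by at most $CN^{-1/2}\le H^\beta\rho_Q^d$. A union bound gives (14).

*Step 2: fit from below.* On $\mathcal E_a$, Lemma 5 and (14) give $\mathcal D(\chi_Qt_a,\chi_Q\mu_a)\le C\epsilon\rho_Q^d$ for each retained $Q$. Choose kernels within $\epsilon\rho_Q^d$ of this infimum, taking the first suitable choice from a fixed countable $L_1$-dense family. The choice is then a measurable function of half $a$.

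Lemma 1(b) gives even functions $\kappa'_{i,Q}\ge0$, for $i\in I_a$, each of mass at most one, with

$$\frac2n\sum_{i\in I_a}\chi_Q(X_i)\kappa'_{i,Q}(\cdot-X_i)=\chi_Qt_a-R_{Q,a}.$$

The residual vanishes outside $Q$, and it satisfies $0\le R_{Q,a}\le C\rho_Q^b$ and $\int R_{Q,a}\le C\epsilon\rho_Q^d$.

*Step 3: each half supplies the residual of the other.* Work on $\mathcal E_1\cap\mathcal E_2$ and write $a'=3-a$. For $i\in I_a$ define the even function

$$\kappa_i^\circ(u)=\sum_{Q\text{ retained}}\lambda_Q\chi_Q(X_i)\Big[\kappa'_{i,Q}(u)+\frac{R_{Q,a'}(X_i+u)+R_{Q,a'}(X_i-u)}{p_{Q,a}}\Big],$$

where $\lambda_Q=(1+C_0\epsilon/\rho_Q^b)^{-1}$. By (13), a large enough $C_0$ makes $\int\kappa_i^\circ\le1$. Also, $\kappa_i^\circ$ is supported in $\{|u|\le C\}$.

Put $u=y-X_i$ and sum over $i$. The terms $R_{Q,a'}(X_i+u)=R_{Q,a'}(y)$ restore the residuals exactly, so

$$\frac1n\sum_i\kappa_i^\circ(y-X_i)=\frac12\sum_{Q\text{ retained}}\lambda_Q\sum_{a}\big[\chi_Q(y)t_a(y)+G_{Q,a}(y)\big],\tag{15}$$

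where the reflected mass is

$$G_{Q,a}(y)=\frac1{p_{Q,a'}}\int\chi_Q(x)R_{Q,a}(2x-y)\,\mu_{a'}(dx).$$

*Step 4: the reflected mass is spread thinly.* The function $G_{Q,a}$ vanishes outside $3Q$. It is a weighted average of values of $R_{Q,a}$, so it is bounded by $C$.

Fix $y$ and condition on an outcome of half $a$ in $\mathcal E_a$. The integral defining $G_{Q,a}(y)$ is then a sum of independent terms in $[0,C\rho_Q^b/n]$. Its mean is at most $C\rho_Q^b\int R_{Q,a}\le C\epsilon\rho_Q^{b+d}$. By Bernstein's inequality and (12), except with probability $n^{-3d-6}$ it is at most

$$C\big(\epsilon\rho_Q^{b+d}+\rho_Q^b/N\big)\le C\epsilon\rho_Q^{b+d}.$$

Integrate the exceptional probability over $y\in3Q$, sum over $Q$ and $a$, and apply Markov's inequality and (13). With probability at least $1-Cn^{-4}$, all the $G_{Q,a}$ are at most $C\epsilon$ outside one set of volume at most $n^{-3d-1}$. By bounded overlap the same holds for their sum.

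*Step 5: conclusion.* By (14), $(1-\lambda_Q)t_a\le C\epsilon$ on each retained ball. Likewise $t_a\le C\epsilon$ on the other balls and on $\{\rho=0\}$. So (15) is within $C\epsilon$ of $t$ off the exceptional set, and within $C$ everywhere.

Complete each $\kappa_i^\circ$ to a smoothing kernel by spreading its missing mass uniformly on $\{|u|\le n\}$. This adds at most $Cn^{-d}$ to (15). Lemma 2 gives $\Delta(t)\le C\epsilon$ with probability at least $1-Cn^{-4}$. Since $\Delta(t)\le Cn$ always, the lemma follows. □

**Theorem 7.** *Let $d\ge1$ and $\beta,L>0$. Under A1, the CAKE estimator (3) with the smoothing kernels (2) satisfies*

$$\sup_{x\in\mathbb R^d}\ \sup_{f\in\Sigma(\beta,L)}\mathbb E\big(\hat f(x)-f(x)\big)^2\le C\Big[n^{-\frac{2\beta}{2\beta+d}}+\Big(\frac{\log n}{n}\Big)^{4/d}\Big].$$

*For $\beta<\beta_d$ the right side is $O(n^{-2\beta/(2\beta+d)})$.*

*Proof.* We have $|\hat f(x)-f(x)|\le\Delta(\tilde f)+|\tilde f(x)-f(x)|$. Taking positive parts does not increase the error, so the last term has second moment at most $C(H^{2\beta}+1/(nH^d))$. For $\beta>2$, Lemma 6 bounds the first term. For $\beta\le2$ we have $\tilde f=K_H*\mu$, and Lemma 2 with $g=t=\tilde f$ gives $\Delta(\tilde f)\le C/n$. Finally, $\beta/(2\beta+d)<2/d$ exactly when $\beta<\beta_d$. □

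The next result removes the need to know $\beta$.

**Theorem 8.** *Fix $\bar\beta<\infty$. There is a pilot, depending on neither $\beta$ nor $L$, such that for all $\beta\le\bar\beta$ and $L>0$ the estimator (3) satisfies*

$$\sup_{f\in\Sigma(\beta,L)}\mathbb E\|\hat f-f\|_\infty^2\le C\Big(\frac{\log n}{n}\Big)^{\min\{\frac{2\beta}{2\beta+d},\,\frac4d\}}.$$

*Proof.* For any pilot, $\|\hat f-f\|_\infty\le2\|\tilde f-f\|_\infty+\Delta(f)$.

For $\beta>2$, Lemma 6 bounds $\Delta(f)$. For $\beta\le2$, take a smoothing kernel $\kappa\in C_c^\infty((-1,1)^d)$ and $r=N^{-1/(2\beta+d)}$. When (5) holds for both halves, Lemma 2 and (7) give $\Delta(f)\le\|\kappa_r*\mu-f\|_\infty+C/n\le Cr^\beta$. Otherwise $\Delta(f)\le C$.

For the pilot we use Lepski's method (Lepski, 1991, 2013). Take $K$ as in A1 for smoothness $\bar\beta$, and consider dyadic $r\in[N^{-1/d},1]$. Let $\hat M=1+N\sup_A\mu(A)$, the supremum being over cubes of volume $1/N$. Under (5) we have $\hat M\le C$, and every cube of side $2r$ has probability at most $C_d\hat Mr^d$. So (7) gives

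$$\|K_r*(\mu-P)\|_\infty\le\lambda(r):=C_*\big(\hat M/(Nr^d)\big)^{1/2},$$

where $C_*$ depends only on $K$ and $d$.

Let $\hat r$ be the largest $r$ such that $\|K_r*\mu-K_{r'}*\mu\|_\infty\le4\lambda(r')$ for all $r'\le r$, and set $\tilde f=K_{\hat r}*\mu$. There is a dyadic $r_*\asymp N^{-1/(2\beta+d)}$ such that $\|K_r*f-f\|_\infty\le\lambda(r)$ for all $r\le r_*$. Under (5) it follows that $\hat r\ge r_*$, and hence

$$\|\tilde f-f\|_\infty\le6\lambda(r_*)\le CN^{-\beta/(2\beta+d)}.$$

The complementary event has probability at most $2n^{-4}$, and on it the error is at most $Cn$. □

## 5 Limits of Nonnegative Kernels

Over all estimators, the minimax squared risk on $\Sigma(\beta,L)$ is of order $n^{-2\beta/(2\beta+d)}$ at a point and $(\log n/n)^{2\beta/(2\beta+d)}$ in the supremum norm (Stone, 1980, 1983). Smoothing kernels face one more obstacle. A typical observation must spread over a distance of order $n^{-1/d}$, and symmetric spreading inflates the second moment.

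**Theorem 9.** *Let $d\ge5$ and let $f$ be any bounded density with compact support. Let $\hat f=n^{-1}\sum_i\kappa_i(\cdot-X_i)$, where the smoothing kernels $\kappa_i$ may depend on the whole sample and on $f$. There are $c_f>0$ and $n_f$, depending only on $f$, such that for $n\ge n_f$,*

$$\sup_x\mathbb E\big(\hat f(x)-f(x)\big)^2\ge c_fn^{-4/d}.$$

*Proof.* Let $f$ be supported in $B(0,R)$, and put $\phi(x)=\min(|x|^2,9R^2)$. For $|x|\le R$ and any $u$,

$$\tfrac12\big[\phi(x+u)+\phi(x-u)\big]-\phi(x)\ge\min(|u|^2,R^2).$$

Indeed, the left side equals $|u|^2$ if both $|x\pm u|\le3R$, and otherwise it is at least $7R^2/2$.

Choose $\delta\asymp n^{-1/d}$ with $n|B(0,\delta)|\,\|f\|_\infty=1/4$. For large $n$ we have $\delta\le R$. Write $E=\|\hat f-f\|_1$. The union of the balls $B(X_i,\delta)$ has $f$-mass at most $1/4$, so

$$\frac1n\sum_i\int_{|u|\le\delta}\kappa_i\le\frac14+E.$$

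Since each $\kappa_i$ is even,

$$9R^2E\ge\int\phi(\hat f-f)\ge\delta^2\big(\tfrac34-E\big)-\Big|\int\phi\,d(\mu-P)\Big|.$$

Taking expectations gives $10R^2\,\mathbb EE\ge\frac34\delta^2-9R^2n^{-1/2}$, and the right side is of order $n^{-2/d}$ because $d\ge5$. Both functions are densities, so $E\le2\int_{B(0,R)}|\hat f-f|$. Fubini's theorem and Jensen's inequality finish the proof. □

Every class $\Sigma(\beta,L)$ contains a sufficiently wide smooth bump, to which Theorem 9 applies. So CAKE with smoothing kernels can be minimax in the supremum norm **if and only if $\beta\le\beta_d$**. In MSE it can be minimax for $\beta<\beta_d$ and cannot for $\beta>\beta_d$. Since $\beta_d<4$ for $d>8$, the fourth order rate of Giné and Sang (2010) cannot be extended to all of $\mathbb R^d$ in those dimensions.

If accuracy is required only where $f$ is bounded below, the threshold disappears, and base kernels of the kind used by Ganti and Gray suffice. The construction combines the extrapolation of Schucany and Sommers (1977) with Abramson's idea of letting the spread grow like $1/f$.

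**Theorem 10.** *Let $d\ge1$, $\beta>2$ and $\tau>0$. There are $m=\lceil\beta/2\rceil$ Gaussian base kernels, with bandwidths of order $H=n^{-1/(2\beta+d)}$, and explicit data-driven weights such that*

$$\sup_{f\in\Sigma(\beta,L)}\ \sup_{x:\,f(x)\ge\tau}\mathbb E\big(\hat f_\alpha(x)-f(x)\big)^2\le C_\tau n^{-\frac{2\beta}{2\beta+d}}.$$

*Proof.* Constants may now depend on $\tau$. Let $k$ be the standard Gaussian density, and let $M\ge\tau$ bound all densities in the class. Take $v_1\in(0,1)$ and $v_j=j$ for $2\le j\le m$, and put $\lambda_j=\prod_{q\ne j}v_q/(v_q-v_j)$. By Lagrange interpolation, $W=\sum_j\lambda_jk_{\sqrt{v_j}}$ has integral one and vanishing moments of orders $1,\dots,2m-1$. So $W_H*\mu$ has MSE $O(H^{2\beta})$ at every point.

Let $\omega=\tau/(4m)$, and fix $v_1$ so small that $|\lambda_j|\le\omega/M$ for $j\ge2$. Let $p_i$ be $W_H*\mu(X_i)$ clipped to $[\tau/2,M]$. Use the bandwidths $H\sqrt{v_j}$ with the weights

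$$\alpha_{ij}=\lambda_j+\omega/p_i\in[0,1/m]\quad(j\ge2),\qquad\alpha_{i1}=1-\sum_{j\ge2}\alpha_{ij}.$$

With $G=\sum_{j\ge2}(k_{\sqrt{v_j}}-k_{\sqrt{v_1}})$, we obtain

$$\hat f_\alpha(x)=W_H*\mu(x)+\frac\omega n\sum_i\frac{G_H(x-X_i)}{p_i}.$$

First replace $p_i$ by $\bar f(X_i)$, where $\bar f=\max(f,\tau/2)$. The last term then has variance $O(1/(nH^d))$. Since $\int G=0$, its mean is $\omega\int G_H(x-y)(f/\bar f-1)(y)\,dy$. When $f(x)\ge\tau$, the integrand vanishes on a ball of fixed radius around $x$, so the mean is $O(H^\beta)$.

The replacement costs at most $Cn^{-1}\sum_i|G_H(x-X_i)|e_i$, where $e_i=|W_H*\mu(X_i)-f(X_i)|$. Fixing two observations changes $W_H*\mu$ by $O(1/(nH^d))$. By the Cauchy–Schwarz inequality, $\mathbb E[e_ie_{i'}\mid X_i,X_{i'}]\le CH^{2\beta}$ for all $i,i'$. The second moment of the cost is thus at most $CH^{2\beta}\,\mathbb E\big(|G_H|*\mu(x)\big)^2\le CH^{2\beta}$. □

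## 6 Conclusions

Learned weights extend the minimax guarantee for CAKE with smoothing kernels from $\beta\le2$ to $\beta<\beta_d$. For every $\beta$ and $d$, the best possible MSE exponent for such estimators is $\min\{2\beta/(2\beta+d),\,4/d\}$.

Two questions remain open. The first is whether the factor $(\log n)^{4/d}$ in Theorem 7 can be removed, which would also settle the MSE at $\beta=\beta_d$. The second is how few base kernels suffice. The set (2) has polynomial size but is far too large for practical use, and we have not studied the method empirically.
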